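# The communication cost of logarithmic nominal regret in distributed online optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nominal regret of a network charges each agent for its own loss at its own decision and compares the total with the best common decision. If every local loss is strongly convex, this regret is $O(\log T)$ over $T$ rounds without any communication. This paper treats the case in which only the average of the local losses is strongly convex. The local losses are convex, Lipschitz and accessed through values and subgradients. Local computation is free and the dimension is unrestricted. It is shown that logarithmic nominal regret remains attainable, but only by collaboration. On any fixed connected network of at least two agents, it takes $\Theta(\log T)$ communication rounds for smooth losses with a fixed condition number $\kappa\ge256$, and $\Theta(\sqrt T/\log T)$ rounds without smoothness. On complete graphs and cycles, the trade-off between regret and communication is determined up to absolute constants, from the optimal order of regret up to order $\sqrt T$. The lower bounds hold for randomised algorithms with adaptive communication times and messages of unlimited size.

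## 1 | INTRODUCTION

In distributed online optimisation, the agents of a network repeatedly choose decisions, observe private losses and exchange messages with their neighbours. The model covers estimation by sensor networks and learning from distributed data streams. In these applications one agent often sees too little to identify the best decision. A sensor that measures one linear functional of an unknown state has a loss that is flat in all other directions, even when the sum over the sensors is strongly convex.

Shen et al. [1] study a distributed conditional gradient method under two criteria. The global regret evaluates the decisions of one agent on the losses of all agents, whereas the nominal regret evaluates each agent on its own losses. Their Theorem 1 states an $O(n\log T)$ nominal regret for $n$ agents, independent of the topology, when every local loss is smooth and strongly convex. Their Remark 4 observes that this criterion gives the agents no reason to collaborate. Indeed, under their hypothesis a bound of this order follows by running online gradient descent [2] separately at each node. They list non-smooth losses as a topic for future work.

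Later results support the observation. For convex Lipschitz losses with gradient feedback, Patel et al. [3] prove that independent gradient descent is minimax optimal for the nominal regret. Communication is known to matter for the global regret. For strongly convex local losses and spectral gap $\gamma$, Wan et al. [4] obtain global regret $O(n\gamma^{-1/2}\log n\log T)$ with a nearly matching lower bound. They also give a lower bound proportional to $T/C$ when only $C$ communication rounds are scheduled.

Offline communication lower bounds are given in [5, 6], and in [7] for non-uniformly convex problems on time-varying networks. Such bounds do not by themselves limit the nominal regret. When the local functions are fixed and have different minimisers, agents that ignore each other can beat every common decision.

This paper asks how far Theorem 1 of [1] extends when strong convexity is required only of the average loss. Let the local losses be $G$-Lipschitz and $\beta$-smooth, let their average be $\mu$-strongly convex, and put $\kappa=\beta/\mu$. Non-smooth losses correspond to $\kappa=\infty$. Define

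$$N_\kappa(s)=\sqrt\kappa\,\ln\Big(1+\frac{s}{\sqrt\kappa}\Big),\qquad N_\infty(s)=s. \tag{1}$$

Consider a target regret $R_0\,nG^2/\mu$, where $R_0$ lies between a large constant times $\ln T+\gamma^{-1/4}$ and a small constant times $\sqrt T$. The contributions are as follows.

1. For $\kappa\ge256$ and sufficiently large dimension, every randomised first-order algorithm needs $\Omega(\Delta N_\kappa(\sqrt T/R_0))$ communication rounds to guarantee the target. Here $\Delta$ is the largest distance between two sets that each contain at least a quarter of the agents.
2. A deterministic gossip algorithm with free local computation reaches the target in $O(\gamma^{-1/2}N_\kappa(\sqrt T/R_0))$ rounds. In particular, the coefficient of $\log T$ in the regret remains independent of the topology.
3. The two bounds agree up to absolute constants whenever $\Delta$ has order $\gamma^{-1/2}$, as on complete graphs and cycles. On every fixed network they show that smoothness reduces the communication cost of logarithmic regret from polynomial to logarithmic in $T$.

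Several tools are borrowed. Splitting a chain between two groups of agents comes from [5, 6], and hiding it by a random rotation and insensitive zones follows [8]. The algorithm uses accelerated minimisation of a consensus penalty [9, 10], the restricted strong convexity that such a penalty creates [11], and geometrically growing epochs [12].

The lower bound needs two further ingredients. The local functions must have an almost common minimiser while their average stays strongly convex. The chain must also conceal one sign, which determines where that minimiser lies relative to the accumulated online noise. The upper bound rests on a comparator that interpolates between the best common decision and the output of the penalty method.

Section 2 gives the model and the algorithm. Section 3 contains the analysis, Section 4 compares particular cases, and Section 5 concludes.

*Notations and terminologies:* We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Bold letters denote tuples $\mathbf x=(x_1,\dots,x_n)$ of vectors, with inner product $\langle\mathbf x,\mathbf y\rangle_n=\frac1n\sum_i\langle x_i,y_i\rangle$ and norm $\|\cdot\|_n$. For a vector $u$ we put $\mathbf u=(u,\dots,u)$.

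## 2 | PROBLEM STATEMENT AND ALGORITHM

### 2.1 | Distributed online convex optimisation

There are $n\ge2$ agents on a connected undirected graph. They know the graph, the horizon $T\ge2$, a compact convex set $\mathcal K\subset\mathbb R^d$ and the constants in the assumptions of Section 3. Round $t$ has three steps.

1. Each agent $i$ plays $x_{i,t}\in\mathcal K$.
2. Agent $i$ gains black-box access to a loss $f_{i,t}$. It may make up to $Q$ adaptive queries, each returning the value and a subgradient of one of $f_{i,1},\dots,f_{i,t}$ at a point of $\mathcal K$.
3. The agents simultaneously send messages to their neighbours, or stay silent.

The number $Q$ may be arbitrarily large, but it does not depend on $d$. A *communication round* is a round in which at least one message is sent. Messages are unrestricted. The agents may share a random seed and may decide adaptively when to send.

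### 2.2 | Regret

The nominal regret is

$$R(T)=\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(x_{i,t})-\min_{u\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(u).$$

A loss sequence is *admissible* if it is fixed in advance and satisfies Assumption 1 below.

**Definition 1.** For a given network and given $T,G,\mu,\beta$, the communication complexity $C^*(R_0)$ is the least $C$ with the following property. There is a $Q$ such that, for every $d$ and $\mathcal K$, some algorithm uses at most $C$ communication rounds and has $\mathbb E R(T)\le R_0\,nG^2/\mu$ on every admissible sequence. If no such $C$ exists, then $C^*(R_0)=\infty$.

*Remark 1.* Replacing $f(x)$ by $(\mu/G^2)f(Gx/\mu)$ reduces the problem to $G=\mu=1$ and $\beta=\kappa$. The algorithm and all proofs use these units. Strong monotonicity of the subgradients of the average loss then gives $\operatorname{diam}\mathcal K\le2$.

### 2.3 | An anchored online gradient algorithm

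Let $W$ and $\gamma$ be the gossip matrix and spectral gap of Assumption 2, and put $\Gamma=\lceil\gamma^{-1/2}\rceil$. The following procedure takes local functions $\varphi_i$, a starting tuple $\mathbf z\in\mathcal K^n$ and an integer $m\ge1$.

**PROCEDURE** $\mathrm{MIX}((\varphi_i),\mathbf z,m)$

Set $\Lambda=4m^2/\gamma$ and $\mathbf p^0=\mathbf v^0=\mathbf z$. For $j=1,\dots,512\Gamma m$, each agent $i$ computes

$$
\begin{aligned}
y_i^j&=\frac{(j-1)v_i^{j-1}+2p_i^{j-1}}{j+1}\quad\text{and sends it to its neighbours},\\
p_i^j&=\arg\min_{p\in\mathcal K}\Big\{j\varphi_i(p)+j\Lambda\Big\langle y_i^j-\sum_lW_{il}y_l^j,\ p\Big\rangle+2\Lambda\|p-p_i^{j-1}\|^2\Big\},\\
v_i^j&=\frac{(j-1)v_i^{j-1}+2p_i^j}{j+1}.
\end{aligned}
$$

Return the last tuple $\mathbf v^j$.

The online algorithm has one integer parameter $B\ge0$. Let $b_0$ be the largest $b\in[B]$ with $4^b<\kappa$, or $0$ if there is none. Put $\zeta=\sqrt T/2^B$ and

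$$
\begin{gathered}
a_b=4^b\Big(1+\sqrt{\Gamma/2^b}+\zeta\min\{1,2^{b-b_0}\}\Big),\\
L_b=\lceil a_b\rceil+512\,\Gamma\,2^b,\qquad m_b=\min\{2^b,\lceil\sqrt\kappa\rceil\}.
\end{gathered}\tag{2}
$$

Epoch $b\le B+1$ has $L_b$ rounds, and epoch $B+2$ contains all remaining rounds. The schedule is cut off at time $T$. Let $\varphi_{b,i}$ be the mean of the losses of agent $i$ over epoch $b$.

**ALGORITHM 1** Anchored online gradient descent

1. Choose any anchors $\mathbf z_1=\mathbf z_2\in\mathcal K^n$.
2. In epoch $b$, agent $i$ starts from $z_{b,i}$ and plays projected online subgradient descent on its own losses, with step size $1024/a_b$.
3. For each $b\in[B]$, during epoch $b+1$ the agents also compute $\mathbf z_{b+2}=\mathrm{MIX}((\varphi_{b,i})_i,\mathbf z_b,m_b)$, at one iteration per round.

Since $L_{b+1}\ge2\cdot512\Gamma m_b$, every anchor is ready in time.

*Remark 2.* The analysis treats the minimisations in MIX as exact. Each is a strongly convex Lipschitz problem, which the projected subgradient method solves to any accuracy with a number of queries independent of $d$. Its solution depends in a Lipschitz way on the preceding iterates. A finite $Q$ therefore gives all anchors to any prescribed accuracy. Inequality (7) below is continuous in the starting point, so this changes the regret bound by an arbitrarily small amount.

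## 3 | REGRET ANALYSIS

**Assumption 1.** For all $i$ and $t$:

(a) $f_{i,t}:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $\mathcal K$ have norm at most $G$.

(b) The average $\frac1n\sum_i f_{i,t}$ is $\mu$-strongly convex on $\mathcal K$.

(c) $\nabla f_{i,t}$ is $\beta$-Lipschitz on $\mathbb R^d$, where $\beta\in[\mu,\infty]$. For $\beta=\infty$ this condition is void.

**Assumption 2.** The matrix $W$ is symmetric and doubly stochastic, and $W_{il}=0$ when $i\ne l$ are not adjacent. Its second largest eigenvalue is $1-\gamma<1$.

Throughout, $V_0$ and $V_1$ are vertex sets of size at least $n/4$ whose graph distance $\Delta$ is as large as possible. Since $n\ge2$, we have $\Delta\ge1$.

### 3.1 | Auxiliary lemmas

We use one elementary fact several times. Suppose that $g\ge0$ on $\mathbb R^d$ and that $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$. Taking $y=x-\nabla g(x)/L$ gives

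$$\|\nabla g(x)\|^2\le2Lg(x). \tag{3}$$

The first two lemmas concern MIX. Let $\varphi_1,\dots,\varphi_n$ satisfy Assumption 1, and define

$$\varphi(\mathbf x)=\frac1n\sum_i\varphi_i(x_i),\qquad \psi(\mathbf x)=\frac\Lambda2\langle\mathbf x,(I-W)\mathbf x\rangle_n,\qquad\Phi=\varphi+\psi .$$

Put $\varepsilon(m)=2/m^2$ if $m^2<\kappa$, and $\varepsilon(m)=0$ otherwise. Lemma 1 shows that $\Phi$ is strongly convex, up to this error, along segments that end at a common decision.

**Lemma 1.** For all $u\in\mathcal K$ and $\mathbf v\in\mathcal K^n$,

$$\Phi(\mathbf u)+\Phi(\mathbf v)-2\Phi\Big(\frac{\mathbf u+\mathbf v}2\Big)\ge\frac18\|\mathbf v-\mathbf u\|_n^2-\varepsilon(m).$$

*Proof.* Let $\bar v=\frac1n\sum_iv_i$ and $\delta^2=\frac1n\sum_i\|v_i-\bar v\|^2$. Then $\|\mathbf v-\mathbf u\|_n^2=\|\bar v-u\|^2+\delta^2$. Define

$$g_i(y)=\varphi_i(u)+\varphi_i(y)-2\varphi_i\big(\tfrac{u+y}2\big)\ge0 .$$

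Since $(I-W)\mathbf u=0$, the left side of the claim equals $\frac1n\sum_ig_i(v_i)+\frac12\psi(\mathbf v)$. The spectral gap gives $\frac12\psi(\mathbf v)\ge m^2\delta^2$. Strong convexity of the average gives $\frac1n\sum_ig_i(\bar v)\ge\frac14\|\bar v-u\|^2$.

Each $g_i$ is $2$-Lipschitz on $\mathcal K$. The left side is therefore at least

$$\tfrac14\|\bar v-u\|^2-2\delta+m^2\delta^2\ \ge\ \tfrac14\|\bar v-u\|^2+\tfrac12m^2\delta^2-2/m^2 .$$

This settles the case $m^2<\kappa$.

If $m^2\ge\kappa$, then $g_i$ is a $\kappa$-smooth function plus a differentiable concave one, so (3) applies with $L=\kappa$. Hence

$$g_i(\bar v)\le g_i(v_i)+\sqrt{2\kappa g_i(v_i)}\,\|v_i-\bar v\|+\tfrac\kappa2\|v_i-\bar v\|^2\le2g_i(v_i)+\kappa\|v_i-\bar v\|^2 .$$

The left side of the claim is then at least $\frac18\|\bar v-u\|^2+(m^2-\kappa/2)\delta^2$, which suffices. ∎

**Lemma 2.** The output $\mathbf v$ of $\mathrm{MIX}((\varphi_i),\mathbf z,m)$ satisfies, for every $u\in\mathcal K$,

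$$\varphi(\mathbf v)-\varphi(\mathbf u)\le2^{-12}\|\mathbf z-\mathbf u\|_n^2-\tfrac19\|\mathbf v-\mathbf u\|_n^2+\varepsilon(m).$$

*Proof.* We first repeat the standard accelerated estimate [10], because it is needed for an arbitrary comparator $\mathbf x\in\mathcal K^n$. Let $A_j=j(j+1)/2$, and let $\ell_j\le\psi$ be the linearisation of $\psi$ at $\mathbf y^j$. The function $\psi$ is $2\Lambda$-smooth. Moreover $\mathbf v^j-\mathbf y^j=(j/A_j)(\mathbf p^j-\mathbf p^{j-1})$ and $j^2/A_j\le2$. Thus

$$
\begin{aligned}
A_j\Phi(\mathbf v^j)&\le A_{j-1}\Phi(\mathbf v^{j-1})+j(\varphi+\ell_j)(\mathbf p^j)+2\Lambda\|\mathbf p^j-\mathbf p^{j-1}\|_n^2\\
&\le A_{j-1}\Phi(\mathbf v^{j-1})+j\Phi(\mathbf x)+2\Lambda\big(\|\mathbf x-\mathbf p^{j-1}\|_n^2-\|\mathbf x-\mathbf p^j\|_n^2\big).
\end{aligned}
$$

The first line uses smoothness of $\psi$ and convexity of $\varphi+\ell_j$. The second uses that $\mathbf p^j$ minimises a $4\Lambda$-strongly convex function. Summing over the $512\Gamma m$ iterations gives

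$$\Phi(\mathbf v)-\Phi(\mathbf x)\le\frac{4\Lambda}{(512\Gamma m)^2}\|\mathbf x-\mathbf z\|_n^2\le2^{-14}\|\mathbf x-\mathbf z\|_n^2 .$$

Take $\mathbf x=(\mathbf u+\mathbf v)/2$, multiply by two and apply Lemma 1:

$$\Phi(\mathbf v)-\Phi(\mathbf u)+\tfrac18\|\mathbf v-\mathbf u\|_n^2-\varepsilon(m)\le2^{-12}\|\mathbf z-\mathbf u\|_n^2+2^{-14}\|\mathbf v-\mathbf u\|_n^2 .$$

The claim follows from $\Phi(\mathbf v)\ge\varphi(\mathbf v)$ and $\Phi(\mathbf u)=\varphi(\mathbf u)$. ∎

We next construct the hard losses. Fix integers $k\ge1$ and $m\ge2$, and put

$$M=2k+m,\quad q=1-\frac1m,\quad r=\frac1{128m},\quad\alpha=\frac r{2\sqrt m},\quad\lambda=8m^2 .$$

Let $\mathcal K$ be the ball of radius $r$ about the origin, and let $e_0,\dots,e_M$ be orthonormal. Set $\omega_j=1$ for $j\ne k+1$, and let $\omega_{k+1}=\omega\in\{-1,1\}$. Define the *links*

$$w_j=\frac{e_{j-1}+q\omega_je_j}{\sqrt{1+q^2}}\quad(j\in[M]),\qquad w_{M+1}=e_M .$$

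For $\nu\in\{0,1\}$, let $J_\nu$ consist of the indices in $[M+1]$ congruent to $\nu$ modulo $2$. The links within each family are orthonormal. Put $o_0=\alpha e_0$, $o_1=0$ and

$$u^*=\alpha\sum_{j=0}^Mq^j\omega_1\cdots\omega_j\,e_j,\qquad e=\frac1{\sqrt m}\sum_{j=2k+1}^Me_j .$$

Grouping consecutive coordinates in pairs shows that $u^*-o_\nu\in\operatorname{span}\{w_j:j\in J_\nu\}$ for both values of $\nu$. Since $1-q^2\ge1/m$ and $q^m\ge1/4$,

$$\|u^*\|\le\frac r2,\qquad \omega\langle e,u^*\rangle\ge\alpha\sqrt m\,q^M\ge\frac r8\,16^{-k/m}. \tag{4}$$

For $0<\tau\le r/\sqrt{M+1}$, define

$$
\begin{aligned}
Y_\nu&=\{y:\ \|y\|\le\tfrac18,\ \ |\langle y,w_j\rangle|\le\tau\ \text{ for all } j\in J_\nu\},\\
H_\nu(x)&=\max_{y\in Y_\nu}\Big\{\langle y,x-o_\nu\rangle-\frac{\|y\|^2}{2\lambda}\Big\},\\
Z_\nu(x)&=H_\nu(x)+2\|x\|^2-2r^2,\\
h_\nu(x)&=H_\nu(x)+\chi(Z_\nu(x)).
\end{aligned}\tag{5}
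$$

Here $\chi(s)=0$ for $s\le0$, and $\chi'(s)=\min\{1,s/(2r^2)\}$ for $s\ge0$. The bound $\|y\|\le1/8$ keeps the gradients small, at the price of removing curvature where $H_\nu$ is large. The term $\chi(Z_\nu)$ restores curvature in that region.

**Lemma 3.** The functions in (5) have the following properties.

(a) Each $h_\nu$ is non-negative, convex and $64m^2$-smooth on $\mathbb R^d$, and $\|\nabla h_\nu\|\le1/2$ on $\mathcal K$.

(b) $h_0+h_1$ is $4$-strongly convex.

(c) $h_\nu(u^*)\le\tau r\sqrt{M+1}$.

*Proof.* (a) The maximiser in (5) is the projection of $\lambda(x-o_\nu)$ onto $Y_\nu$, and it equals $\nabla H_\nu(x)$. So $H_\nu$ is non-negative, convex and $\lambda$-smooth, with $\|\nabla H_\nu\|\le1/8$. As $\chi$ is non-negative, convex and non-decreasing, $h_\nu$ is non-negative and convex. On $\mathcal K$ its gradient has norm at most $1/4+4r\le1/2$.

The function $Z_\nu+2r^2$ is non-negative and $(\lambda+4)$-smooth. By (3), $\|\nabla Z_\nu\|^2\le8(\lambda+4)r^2$ wherever $Z_\nu\le2r^2$. Elsewhere $\chi'(Z_\nu)$ is locally constant. Along any unit-speed line, the second derivative of $h_\nu$ is therefore almost everywhere at most

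$$\lambda+(\lambda+4)+\frac{8(\lambda+4)r^2}{2r^2}=48m^2+20\le64m^2 .$$

(b) It suffices to prove strong convexity near each point $x$. If $H_\nu(x)>4r^2$ for some $\nu$, then near $x$ we have $h_\nu=2H_\nu+2\|\cdot\|^2+\text{const}$, which is $4$-strongly convex.

Otherwise (3) gives $\|\nabla H_\nu(x)\|^2\le8\lambda r^2=1/256$ for both $\nu$. The constraint $\|y\|\le1/8$ is then inactive near $x$, and the maximisation separates over orthogonal components. Let $P_\nu$ be the orthogonal projection onto the complement of $\operatorname{span}\{w_j:j\in J_\nu\}$. Near $x$, the function $H_\nu$ equals $\frac\lambda2\|P_\nu(\cdot-o_\nu)\|^2$ plus a convex function.

For $v=v_\perp+\sum_{j=0}^Mv_je_j$, with $v_\perp$ orthogonal to every $e_j$,

$$\|P_0v\|^2+\|P_1v\|^2=2\|v_\perp\|^2+v_0^2+\sum_{j=1}^M\frac{(v_j-q\omega_jv_{j-1})^2}{1+q^2}\ge\frac{(1-q)^2}2\|v\|^2 .$$

The inequality follows from the triangle inequality, because a signed shift has norm at most one. The modulus of strong convexity is thus at least $\lambda/(2m^2)=4$.

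(c) The vector $u^*-o_\nu$ has norm at most $r/2$ and lies in the span of the links of $J_\nu$. Hence $H_\nu(u^*)\le\tau r\sqrt{M+1}\le r^2$. By (4), $Z_\nu(u^*)<0$, so $h_\nu(u^*)=H_\nu(u^*)$. ∎

The next lemma shows that a link has no effect on a query that is almost orthogonal to it.

**Lemma 4.** Let $J\subseteq J_\nu$, and suppose that $|\langle x-o_\nu,w_j\rangle|\le\tau/\lambda$ for all $j\in J$. Deleting the constraints indexed by $J$ from $Y_\nu$ changes neither $h_\nu(x)$ nor $\nabla h_\nu(x)$.

*Proof.* Let $y$ be the projection of $p=\lambda(x-o_\nu)$ onto the enlarged set. Suppose that $|\langle y,w_j\rangle|>|\langle p,w_j\rangle|$ for some $j\in J$. Replace the $w_j$-coordinate of $y$ by that of $p$. This reduces $\|y\|$, preserves the remaining constraints and brings $y$ strictly closer to $p$, a contradiction. So $y\in Y_\nu$, and both maximisation problems have the same solution. ∎

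Fix $T'\in[T]$. Let $\xi_1,\dots,\xi_{T'}$ be independent uniform signs, and put $\xi_t=0$ for $t>T'$. Choose $\omega$, as a function of $\xi$, so that $\omega\sum_t\xi_t\le0$. Fix $e_0,e_{2k+1},\dots,e_M$. Independently of $\xi$, let $e_1,\dots,e_{2k}$ be a uniformly random orthonormal system orthogonal to these vectors. The losses are

$$f_{i,t}(x)=\frac{\xi_t}2\langle e,x\rangle+\begin{cases}h_\nu(x),&i\in V_\nu,\ \nu\in\{0,1\},\\0,&i\notin V_0\cup V_1.\end{cases}\tag{6}$$

By Lemma 3 and $|V_\nu|\ge n/4$, every realisation is admissible when $64m^2\le\kappa$.

The sign $\omega$ carries information about future noise, so agents who learnt it could profit from it. They know both ends of the chain, but $\omega$ sits in the middle link. Lemma 5 shows that they cannot reach it.

**Lemma 5 (Indistinguishability).** Let $k=\lfloor C/\Delta\rfloor+1$ and $64m^2\le\kappa$. Suppose that an algorithm uses at most $C$ communication rounds among the first $T'$ on every admissible sequence. Then there are points $\tilde x_{i,t}\in\mathcal K$, depending only on the seed, the vectors $e_j$ and $\xi_1,\dots,\xi_{t-1}$, such that on the losses (6)

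$$\mathbb P\big(x_{i,t}\ne\tilde x_{i,t}\text{ for some }i\text{ and }t\le T'\big)\le\epsilon_d:=2^{T+2}\,nQTk\,\exp\Big(-\frac{(d-M)\tau^2}{8\lambda^2r^2}\Big).$$

*Proof.* Give $e_j$ the level $\max\{0,\min\{j,2k+1-j\}\}$ and $w_j$ the level $\max\{0,\min\{j,2k+2-j\}\}$. Then:

- Vectors of level $0$ are deterministic, and links of level $0$ involve only these vectors.
- For $p\in[k]$, both links of level $p$ belong to the family with the parity of $p$. Each joins a vector of level $p-1$ to one of level $p$.
- The only link of level $k+1$ is $w_{k+1}$. It joins two vectors of level $k$, and it is the only link that involves $\omega$.

For $p\in[k]$, define the *losses of order $p$* by deleting from (5) the constraints of all links of level greater than $p$. They involve only vectors of level at most $p$, and they do not involve $\omega$. If $\nu\not\equiv p\pmod2$, the losses of order $p$ on $V_\nu$ involve only vectors of level at most $p-1$.

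Extend the algorithm arbitrarily to histories that no admissible sequence produces. Fix $S\subseteq[T']$ with $|S|\le C$. Say that round $t$ is in *phase $p$* if the number of elements of $S$ before $t$ lies in $[(p-1)\Delta,p\Delta)$. Thus $p\le k$. In the *$S$-run*, messages are delivered only in the rounds of $S$, and queries in phase $p$ are answered with the losses of order $p$.

Consider a query $x$ made in phase $p$ of the $S$-run by an agent of $V_\nu$. Put $p'=p$ if $\nu\equiv p\pmod2$, and $p'=p-1$ otherwise. We claim that $x$ is a function of the seed, $\xi$ and the vectors of level at most $p'$.

This is immediate when $p'=p$. In the other case, vectors of level $p$ have entered the run only through answers given to $V_{1-\nu}$ during phase $p$. Since that phase began, messages have been delivered at most $\Delta-1$ times. Those answers therefore cannot have affected $V_\nu$, which proves the claim.

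In both cases, every deleted link of $J_\nu$ involves only vectors of level greater than $p'$. Condition on the seed, $\xi$ and the vectors of level at most $p'$. Each vector $e_j$ of higher level is then uniform on the unit sphere of a subspace of dimension at least $d-M$. A uniform unit vector $\theta\in\mathbb R^D$ satisfies $\mathbb P(|\langle\theta,v\rangle|>s)\le2e^{-Ds^2/2}$ for every fixed unit vector $v$ [13, Lemma 2.2]. As $\|x\|\le r$,

$$\mathbb P\Big(|\langle x,e_j\rangle|>\frac\tau{2\lambda}\Big)\le2\exp\Big(-\frac{(d-M)\tau^2}{8\lambda^2r^2}\Big).$$

Take a union bound over at most $2^T$ sets $S$, $nQT$ queries and $2k$ vectors. Deleted links are orthogonal to $o_\nu$. By Lemma 4, outside an event of probability at most $\epsilon_d$, every answer in every $S$-run agrees with the true loss (6).

Finally, run the algorithm with truncated losses, letting its own communication rounds determine the phases and stopping delivery after $C$ such rounds. Let $\tilde x_{i,t}$ be its plays. This run never uses $\omega$, so its plays have the stated dependence. It is also the $S$-run for the set $S$ that it generates. Outside the exceptional event all its answers are true, and by induction on time it coincides with the real run, which respects the budget $C$. ∎

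### 3.2 | Regret bounds

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every integer $B\ge0$, Algorithm 1 uses at most $2^{12}\,\Gamma N_\kappa(2^B)$ communication rounds, in each of which every agent sends one vector. For an absolute constant $c_0\ge1$,

$$R(T)\le c_0\,\frac{nG^2}\mu\Big(1+B+\sqrt\Gamma+\frac{\sqrt T}{2^B}\Big).$$

*Proof.* Let $u$ be the best common decision. Write $F_t(\mathbf x)=\frac1n\sum_if_{i,t}(x_i)$, let $I_b$ be the set of rounds of epoch $b$, and put

$$R_b=\sum_{t\in I_b}\big(F_t(\mathbf x_t)-F_t(\mathbf u)\big),\qquad D_b=\|\mathbf z_b-\mathbf u\|_n^2\le4 .$$

Online gradient descent with step size $\eta$, started at $z$, has regret at most $\|y-z\|^2/(2\eta)+\eta L/2$ against any $y\in\mathcal K$ over $L$ convex losses with subgradients of norm at most one [14]. Averaging over the agents gives, for every $\mathbf y\in\mathcal K^n$,

$$\sum_{t\in I_b}\big(F_t(\mathbf x_t)-F_t(\mathbf y)\big)\le2^{-11}a_b\|\mathbf y-\mathbf z_b\|_n^2+\frac{512|I_b|}{a_b}. \tag{7}$$

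Suppose that $b\le B$ and that epoch $b$ is complete. Then $\mathbf z_{b+2}$ is well defined, even if the game ends before it has been computed. Choose

$$\mathbf y=\mathbf u+\frac{a_b}{L_b}(\mathbf z_{b+2}-\mathbf u)\in\mathcal K^n .$$

We have $\|\mathbf y-\mathbf z_b\|_n^2\le2D_b+2D_{b+2}$. By convexity and Lemma 2,

$$\sum_{t\in I_b}\big(F_t(\mathbf y)-F_t(\mathbf u)\big)\le a_b\big(2^{-12}D_b-\tfrac19D_{b+2}+\varepsilon(m_b)\big).$$

Add this to (7). Since $2^{-12}+2^{-10}\le\frac1{640}$, $\frac19-2^{-10}\ge\frac1{10}$ and $a_{b+2}\le64a_b$, we obtain

$$R_b\le\frac{a_bD_b-a_{b+2}D_{b+2}}{640}+a_b\varepsilon(m_b)+\frac{512L_b}{a_b}. \tag{8}$$

For every other epoch, (7) with $\mathbf y=\mathbf u$ gives $R_b\le a_bD_b/640+512|I_b|/a_b$. If an epoch $b\ge3$ has started, then (8) applies to epoch $b-2$ and cancels the term $a_bD_b/640$. Hence

$$\frac{R(T)}n\le\frac{a_1+a_2}{160}+\sum_{b=1}^Ba_b\varepsilon(m_b)+512\sum_{b=1}^{B+1}\frac{L_b}{a_b}+\frac{512\,T}{a_{B+2}} .$$

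Here $\varepsilon(m_b)=2\cdot4^{-b}$ for $b\le b_0$, and $\varepsilon(m_b)=0$ for $b_0<b\le B$. The choices (2) therefore give

$$
\begin{gathered}
a_1+a_2\le20(1+\sqrt\Gamma+\zeta),\qquad\sum_{b=1}^Ba_b\varepsilon(m_b)\le2B+5\sqrt\Gamma+4\zeta,\\
\frac{L_b}{a_b}\le2+512\sqrt\Gamma\,2^{-b/2},\qquad\frac T{a_{B+2}}\le\frac\zeta{16}.
\end{gathered}
$$

This proves the regret bound.

The number of communication rounds is at most $512\Gamma\sum_{b\le B}m_b$. Since $N_\kappa'(s)=1/(1+s/\sqrt\kappa)$,

$$N_\kappa(2^b)-N_\kappa(2^{b-1})\ge\tfrac14\min\{2^b,\sqrt\kappa\}\ge m_b/8 .$$

Summing over $b$ completes the proof. ∎

*Remark 3.* Taking $B=\lceil\frac12\log_2T\rceil$ gives $R(T)=O\big(\frac{nG^2}{\mu}(\ln T+\gamma^{-1/4})\big)$. The topology-free coefficient of $\log T$ in [1, Theorem 1] thus requires neither smoothness nor strong convexity of any individual loss. Theorem 2 shows that it does require communication.

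**Theorem 2.** Let $\kappa\in[256,\infty]$, let $C\ge0$ be an integer and put $k=\lfloor C/\Delta\rfloor+1$. Let $m$ be an integer with $2\le m\le\sqrt\kappa/8$, let $T'\in[T]$, and fix $Q$. For all sufficiently large $d$, the following holds on the Euclidean ball of radius $G/(128\mu m)$. For every randomised algorithm that uses at most $C$ communication rounds among the first $T'$, there is an admissible sequence with

$$\mathbb ER(T)\ge2^{-12}\,\frac{nG^2}\mu\cdot\frac{16^{-k/m}}m\sqrt{T'} .$$

*Proof.* Use the random losses (6) and compare with $u^*$. By (4), Lemma 3 and the choice of $\omega$,

$$R(T)\ge\frac12\sum_{i}\sum_{t\le T'}\xi_t\langle e,x_{i,t}\rangle+\frac{nr}{16}\,16^{-k/m}\Big|\sum_t\xi_t\Big|-nT\tau r\sqrt{M+1}.$$

The point $\tilde x_{i,t}$ of Lemma 5 is independent of $\xi_t$, so $\mathbb E\,\xi_t\langle e,\tilde x_{i,t}\rangle=0$. The first term therefore has expectation at least $-nTr\epsilon_d$.

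The sum $\sum_t\xi_t$ has second moment $T'$ and fourth moment at most $3T'^2$. Hölder's inequality gives $\mathbb E|\sum_t\xi_t|\ge\sqrt{T'/3}$. Consequently

$$\mathbb ER(T)\ge\frac{n\,16^{-k/m}\sqrt{T'}}{2048\sqrt3\,m}-nTr\big(\epsilon_d+\tau\sqrt{M+1}\big).$$

Since $2048\sqrt3<2^{12}$, the claimed bound holds once $\tau$ is small and then $d$ is large. The losses are independent of the seed, so some fixed realisation has at least this expected regret. ∎

*Remark 4.* With $C=0$ and $m=2$, the regret is $\Omega(nG^2\sqrt T/\mu)$, although the losses are smooth and their average is strongly convex. The feasible set is a known ball. The bound therefore applies equally to methods that use projections, linear optimisation or the local linear optimisation oracle of [1].

Combining the two theorems gives the communication complexity.

**Theorem 3.** Suppose Assumptions 1 and 2 hold with $\kappa\in[256,\infty]$. There are absolute constants $c_1,c_2,c_3>0$ with the following properties.

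(a) If $c_1(\ln T+\gamma^{-1/4})\le R_0\le2^{-16}\sqrt T$, then

$$2^{-17}\,\Delta\,N_\kappa\Big(\frac{\sqrt T}{R_0}\Big)\ \le\ C^*(R_0)\ \le\ \frac{c_2}{\sqrt\gamma}\,N_\kappa\Big(\frac{\sqrt T}{R_0}\Big).$$

(b) If $R_0<c_3\big(\ln T+\sqrt{\min\{\Delta,T\}}\big)$, then $C^*(R_0)=\infty$.

*Proof.* (a) Put $s=\sqrt T/R_0\ge2^{16}$. For the upper bound, take the least $B$ with $2^B\ge2c_0s$. Then $2^B\le4c_0s$ and $B=O(\ln T)$. The last term in Theorem 1 contributes at most $R_0/2$. Since $\gamma\le2$, we have $\Gamma\le3\gamma^{-1/2}$, so the other terms contribute at most $R_0/2$ when $c_1$ is large. Concavity gives $N_\kappa(2^B)\le4c_0N_\kappa(s)$, which bounds the number of rounds.

For the lower bound, suppose that $C$ rounds suffice, and put $k=\lfloor C/\Delta\rfloor+1$. Theorem 2 with $T'=T$ gives

$$s\le2^{12}\,m\,16^{k/m}\qquad\text{for every integer }2\le m\le\sqrt\kappa/8. \tag{9}$$

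If $k=1$, the choice $m=2$ gives $s\le2^{15}$, a contradiction. So $k\ge2$, and hence $C\ge\Delta k/2$.

If $k\le\sqrt\kappa/8$, take $m=k$ in (9) to get $N_\kappa(s)\le s\le2^{16}k$. Otherwise take $m=\lfloor\sqrt\kappa/8\rfloor\ge\sqrt\kappa/16$. Then $s/\sqrt\kappa\le2^9\,16^{16k/\sqrt\kappa}$, and so

$$N_\kappa(s)\le7\sqrt\kappa+45k\le101k .$$

In both cases $C\ge2^{-17}\Delta N_\kappa(s)$.

(b) Apply Theorem 2 with $C=T'=\min\{\Delta,T\}$ and $m=2$. The communication restriction is vacuous and $k\le2$. Every algorithm therefore has worst-case expected regret at least $2^{-17}n\sqrt{\min\{\Delta,T\}}$.

The logarithmic term is the classical single-agent bound [12], for which we include a short argument. On $\mathcal K=[0,1]$, give every agent the loss $\frac12(x-y_t)^2$. Here $\theta$ is uniform on $[0,1]$ and, given $\theta$, the $y_t$ are independent Bernoulli variables with mean $\theta$. After $t-1$ observations the expected posterior variance of $\theta$ is $1/(6(t+1))$. Comparing with $\theta$ gives

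$$\mathbb ER(T)\ge\sum_{t=1}^T\frac n{12(t+1)}\ge\frac n{24}\ln T .$$

The larger of the two bounds proves the claim. ∎

*Remark 5.* When $\Delta$ has order $\gamma^{-1/2}$, part (b) shows that the lower end of the range in part (a) is optimal up to a constant. The upper end is optimal in the same sense, because independent gradient descent attains $R_0=2\sqrt T$ without communication.

## 4 | COMPARISONS

The following comparisons are consequences of the theorems. No numerical experiments are reported.

### 4.1 | Comparison of loss classes

Fix the network and take $R_0=A\ln T$ with a constant $A\ge2c_1$. As $T\to\infty$, the number of communication rounds that is necessary and sufficient is as follows.

| Convex Lipschitz local losses | Communication rounds | Source |
|---|---|---|
| Each is strongly convex | $0$ | [2] |
| Smooth with fixed $\kappa\ge256$, average strongly convex | $\Theta(\log T)$ | Theorem 3 |
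| Possibly non-smooth, average strongly convex | $\Theta(\sqrt T/\log T)$ | Theorem 3 |

Smoothness is unnecessary in the first row, but it separates the other two. Formula (1) also locates the transition. Once $\kappa\ge T/R_0^2$, smoothness saves at most a constant factor.

### 4.2 | Comparison of network topologies

For the complete graph with $W_{il}=1/n$, we have $\gamma=\Delta=1$. Throughout the range of Theorem 3(a), and with constants independent of $n$,

$$C^*(R_0)=\Theta\big(N_\kappa(\sqrt T/R_0)\big).$$

The same holds for any family of networks whose spectral gap is bounded away from zero.

For the cycle with weights $1/3$, we have $\gamma=\frac23(1-\cos\frac{2\pi}n)$, and two opposite arcs give $\Delta=\Theta(n)$. Hence, in the same range,

$$C^*(R_0)=\Theta\big(n\,N_\kappa(\sqrt T/R_0)\big).$$

For $T\ge n$ and $\kappa\ge256$, Remark 3 and Theorem 3(b) show that the minimax nominal regret on the cycle with unrestricted communication is $\Theta\big(\frac{nG^2}\mu(\ln T+\sqrt n)\big)$. Poor connectivity thus multiplies the communication cost, but it adds only a horizon-independent term to the optimal regret.

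## 5 | CONCLUSION

Logarithmic nominal regret survives when strong convexity is required only of the average loss, and the coefficient of $\log T$ stays independent of the topology. The agents must then communicate. For first-order access, unrestricted dimension and $\kappa\ge256$, the number of rounds needed for a target in the range of Theorem 3(a) lies between constant multiples of $\Delta N_\kappa(\sqrt T/R_0)$ and $\gamma^{-1/2}N_\kappa(\sqrt T/R_0)$.

Several questions remain. The network factors differ when $\Delta$ is much smaller than $\gamma^{-1/2}$. The lower bound does not cover fixed dimension or $\kappa<256$. Finally, Algorithm 1 stores the losses of an epoch and solves local proximal problems. It is open whether the same trade-off can be reached with one gradient and one linear optimisation call per round.
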